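# A SHORT PROOF OF QI'S THEOREM ON THE EMPIRICAL STABLE TAIL DEPENDENCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. vectors whose distribution has continuous marginals and a stable tail dependence function, Qi showed that the empirical version of this function converges almost surely, uniformly on bounded sets, when $k/n\to0$ and $k/\log\log n\to\infty$. We give a short proof in every dimension, using only Doob's maximal inequality, the Borel–Cantelli lemma and a count of nested sets.

**Key words.** Multivariate extremes, stable tail dependence function, ranks, strong consistency

## 1. Introduction and Theorems

Let $F$ be a distribution function on $\mathbb R^2$ whose marginals $F_1,F_2$ are continuous. With the convention $\sup\emptyset=-\infty$, put

$$
Q_i(s)=\sup\{y:1-F_i(y)\ge s\},\qquad 0\le s\le1,
$$

and $\tilde F(u,v)=1-F(Q_1(u),Q_2(v))$. The stable tail dependence function (STDF) of $F$ is the limit

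$$
l(x,y)=\lim_{t\downarrow0}t^{-1}\tilde F(tx,ty),\qquad x,y\ge0, \tag{1.1}
$$

when it exists. The notion is due to Huang [3]. If $F$ is attracted to an extreme value distribution $G$ with marginals $G_1,G_2$, then (1.1) holds and $G=\exp\{-l(-\log G_1,-\log G_2)\}$. Thus $l$ carries all the dependence in $G$.

Let $(X_j,Y_j)$, $j\ge1$, be independent with distribution $F$. Denote the increasing order statistics of the first $n$ observations by $X_{j,n}$ and $Y_{j,n}$, with $X_{n+1,n}=Y_{n+1,n}=\infty$, and let $[\,\cdot\,]$ be the integer part. The empirical STDF is

$$
l_n(x,y)=\frac1k\sum_{j=1}^n I\big(X_j\ge X_{n-[kx]+1,n}\ \text{ or }\ Y_j\ge Y_{n-[ky]+1,n}\big),\qquad 0\le x,y\le \frac nk, \tag{1.2}
$$

where the positive integers $k=k(n)$ satisfy

$$
k\to\infty,\qquad k/n\to0\qquad(n\to\infty). \tag{1.3}
$$

Weak consistency of $l_n$ was obtained in [3], and strong consistency by Qi [5]. A version for tail copulas is in [6, Theorem 6]. Our purpose is a simpler proof of Qi's result, which reads as follows. No monotonicity is assumed of $k(n)$ or of $k(n)/n$.

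**Theorem 1.1** (Qi [5]). *Under (1.1), (1.3) and the condition $k/\log\log n\to\infty$, for each $T>0$,*

$$
\sup_{0\le x,y\le T}|l_n(x,y)-l(x,y)|\to0\quad\text{almost surely.}
$$

Section 2 contains two short lemmas, and Section 3 derives the theorem from them.

The argument is the same in every dimension $m\ge2$, so we use the following notation from now on. Let $(X_j^{(1)},\dots,X_j^{(m)})$, $j\ge1$, be i.i.d. with distribution $F$ and continuous marginals $F_1,\dots,F_m$. Define $Q_i$ and the order statistics $X^{(i)}_{j,n}$ as above, and put $\tilde F(u)=1-F(Q_1(u_1),\dots,Q_m(u_m))$ for $u\in[0,1]^m$. Condition (1.1) becomes the existence of

$$
L(x)=\lim_{t\downarrow0}t^{-1}\tilde F(tx),\qquad x\in[0,\infty)^m, \tag{1.4}
$$

and the estimator is

$$
L_n(x)=\frac1k\sum_{j=1}^nI\big(X_j^{(i)}\ge X^{(i)}_{n-[kx_i]+1,n}\ \text{ for some } i\big),\qquad x\in[0,n/k]^m .
$$

**Theorem 1.2** (Qi [5]). *Under (1.3) and (1.4), for each $T>0$,*

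$$
\sup_{x\in[0,T]^m}|L_n(x)-L(x)|\to0\quad\text{in probability.}
$$

*If also $k/\log\log n\to\infty$, the convergence holds almost surely.*

The proof in [5] starts from an exponential inequality for the empirical process indexed by rectangles, which is quoted without proof (see [1] for such inequalities). It divides the sample sizes into geometric blocks and subdivides each block according to the size of $k(n)$. It then passes to ranks through uniform order statistics, using a further quoted strong law.

Goix, Sabourin and Clémençon [2] take the same route through order statistics and obtain a finite-sample bound from a Vapnik–Chervonenkis type inequality. Summing their bound directly over $n$ gives strong consistency under the stronger condition $k/\log n\to\infty$. In one dimension the $\log\log n$ condition already appears in Wellner's ratio limit theorems [7].

We use none of these results. We allow the exceedance count at the grid point $r/N$ an error proportional to $r_1+\dots+r_m$. The union bound over the whole grid is then a geometric series, and a single random variable controls all $x$, all $k$ and all $n\le N$. This replaces both the empirical process inequality and the subdivision by $k(n)$. Ranks are handled by counting, so no limit theorem for order statistics is needed.

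The ingredients are classical, and only their arrangement is offered as new. Lemma 2.1 is the usual argument for the Lipschitz property of copulas (cf. [4, Chapter 2]), familiar also for empirical copulas. Weighted union bounds are standard. Applying a maximal inequality along a geometric sequence, as we do, comes from the proof of the law of the iterated logarithm [8, §14.7].

## 2. Lemmas

Write $|u|=\sum_i|u_i|$ for $u\in\mathbb R^m$, and let $e_1,\dots,e_m$ be the coordinate vectors. For $u\in[0,1]^m$ set

$$
S_n(u)=\#\{j\le n: X_j^{(i)}>Q_i(u_i)\text{ for some }i\},\qquad D_n(u)=S_n(u)-n\tilde F(u).
$$

Then $S_n(u)$ is a sum of $n$ i.i.d. indicators with mean $\tilde F(u)$. We have $Q_i(0)=\infty$, and continuity of $F_i$ gives

$$
\tilde F(se_i)=P\big(X_1^{(i)}>Q_i(s)\big)=s,\qquad 0\le s\le 1. \tag{2.1}
$$

Call two sets *nested* if one of them contains the other.

**Lemma 2.1.** *Let $\mu$ be a finite measure, and for each $i\le m$ let $A_i$ and $B_i$ be nested measurable sets. Then*

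$$
\Big|\mu\Big(\bigcup_iA_i\Big)-\mu\Big(\bigcup_iB_i\Big)\Big|\le\sum_i|\mu(A_i)-\mu(B_i)|.
$$

**Proof.** The symmetric difference of the two unions lies in $\bigcup_i(A_i\triangle B_i)$, and $\mu(A_i\triangle B_i)=|\mu(A_i)-\mu(B_i)|$ for nested sets. ∎

Take $\mu=P$, $A_i=\{X_1^{(i)}>Q_i(u_i)\}$ and $B_i=\{X_1^{(i)}>Q_i(v_i)\}$. By (2.1),

$$
|\tilde F(u)-\tilde F(v)|\le|u-v|,\qquad\text{and in particular}\quad \tilde F(u)\le|u|. \tag{2.2}
$$

**Lemma 2.2.** *Fix $0<\varepsilon\le1$. For each integer $N\ge1$ define*

$$
Z_N=\max_{1\le n\le N}\ \max_{r\in\{0,1,\dots,N\}^m}\big(|D_n(r/N)|-2\varepsilon|r|\big).
$$

*Then $Z_N\ge0$ and, with $C=2(1-e^{-\varepsilon^2})^{-m}$,*

$$
P(Z_N\ge z)\le Ce^{-\varepsilon z},\qquad z\ge0. \tag{2.3}
$$

**Proof.** The choice $r=0$ shows that $Z_N\ge0$. Now fix $r$. The variable $D_n(r/N)$ is the $n$th partial sum of i.i.d. copies of a variable $\xi$ with $E\xi=0$, $|\xi|\le1$ and, by (2.2), $E\xi^2\le\tilde F(r/N)\le|r|/N$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

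$$
Ee^{\pm\varepsilon D_N(r/N)}\le\big(1+\varepsilon^2|r|/N\big)^N\le e^{\varepsilon^2|r|}.
$$

Doob's inequality [8, §14.6] states that $P(\max_{n\le N}M_n\ge c)\le EM_N/c$ for a nonnegative submartingale $(M_n)$ and $c>0$. By Jensen's inequality, both sequences $M_n=e^{\pm\varepsilon D_n(r/N)}$ are submartingales. Hence

$$
P\Big(\max_{n\le N}|D_n(r/N)|\ge2\varepsilon|r|+z\Big)\le2e^{\varepsilon^2|r|-\varepsilon(2\varepsilon|r|+z)}=2e^{-\varepsilon z}e^{-\varepsilon^2|r|}.
$$

Summing over $r$ gives (2.3), because $\sum_re^{-\varepsilon^2|r|}\le(1-e^{-\varepsilon^2})^{-m}$. ∎

## 3. Proofs of Theorems

**Proof of Theorems 1.1 and 1.2.** Theorem 1.1 is contained in the case $m=2$ of Theorem 1.2, so we prove the latter. Since the marginals are continuous, we may discard the null event on which two observations tie in some coordinate.

Fix $T>0$ and $0<\varepsilon\le1$. Take $n$ so large that $kT\le n$, and let $N=N(n)$ be the power of $2$ with $n\le N<2n$. Given $x\in[0,T]^m$, round $kx/n$ down to the grid: put $r_i=[Nkx_i/n]$ and $v=r/N$. Then $r\in\{0,\dots,N\}^m$ and

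$$
kx_i-1<nv_i\le kx_i,\qquad |r|\le2mkT. \tag{3.1}
$$

Consider the sets of indices

$$
A_i=\{j\le n:X_j^{(i)}\ge X^{(i)}_{n-[kx_i]+1,n}\},\qquad B_i=\{j\le n:X_j^{(i)}>Q_i(v_i)\}.
$$

Both are upper level sets of $j\mapsto X_j^{(i)}$, so they are nested. Their sizes are $[kx_i]$ and $nv_i+D_n(v_ie_i)$, and $|[kx_i]-nv_i|\le1$ by (3.1). The unions $\bigcup_iA_i$ and $\bigcup_iB_i$ have sizes $kL_n(x)$ and $S_n(v)$. Lemma 2.1 for counting measure therefore gives

$$
|kL_n(x)-S_n(v)|\le m+\sum_{i=1}^m|D_n(v_ie_i)|.
$$

Also, by (2.2) and (3.1),

$$
|S_n(v)-n\tilde F(kx/n)|\le m+|D_n(v)|.
$$

By the definition of $Z_N$, we have $|D_n(v_ie_i)|\le Z_N+2\varepsilon r_i$ and $|D_n(v)|\le Z_N+2\varepsilon|r|$. Add the last two displays, divide by $k$ and use $|r|\le2mkT$ to obtain

$$
\sup_{x\in[0,T]^m}|L_n(x)-L(x)|\le8mT\varepsilon+\frac{(m+1)Z_N+2m}{k}+\sup_{x\in[0,T]^m}\Big|\frac nk\tilde F\Big(\frac{kx}n\Big)-L(x)\Big|. \tag{3.2}
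$$

The last term tends to $0$. Indeed, the functions $x\mapsto(n/k)\tilde F(kx/n)$ converge pointwise to $L$ by (1.3) and (1.4). They are all $1$-Lipschitz by (2.2), so the convergence is uniform on the compact set $[0,T]^m$.

Since $k\to\infty$ and the bound (2.3) does not depend on $N$, we have $Z_N/k\to0$ in probability. As $\varepsilon$ is arbitrary, (3.2) proves the first assertion.

Finally, (2.3) gives

$$
\sum_{b=1}^\infty P\Big(Z_{2^b}\ge\frac2\varepsilon\log b\Big)\le C\sum_{b=1}^\infty b^{-2}<\infty.
$$

By the Borel–Cantelli lemma and $N(n)<2n$, it follows that $Z_{N(n)}=O(\log\log n)$ almost surely. If $k/\log\log n\to\infty$, the upper limit of the left side of (3.2) is therefore at most $8mT\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves the second assertion. ∎

**Remark.** The variable $Z_N$ does not involve $k$, so (3.2) holds for all $1\le k\le n/T$ at once. Under (1.4), the almost sure conclusion thus remains valid when $k(n)$ is chosen from the data, provided that $k/n\to0$ and $k/\log\log n\to\infty$ almost surely.
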